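# Sharp Regret Constants for Reinforcement Learning with Immediate, Exactly Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

On each of $m$ trials a learner chooses one of $n$ feature vectors in the unit ball of $\mathbf R^d$. Its reward, observed without noise, is the inner product of that vector with an unknown vector in the unit ball. Abe, Biermann and Long bounded the expected regret by $\sqrt{2mn}$ and by $2d$. We determine how far these bounds can be lowered.

- For feature vectors fixed in advance, we give an algorithm with regret at most $\sqrt{mn/2}+\sqrt m/2$. We prove a lower bound of $(1-o(1))\sqrt{mn/2}$ for $d\ge mn$ and $m/n\to\infty$. The two agree asymptotically when $n$ also grows.
- For feature vectors that may depend on the learner's earlier choices, the minimax regret is $(1-o(1))\sqrt{m(n-1)}$ for every $n\ge2$, when $d\ge2mn$ and $m/n\to\infty$. In this model inverse-gap weighting has the optimal leading constant.
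- In both models, the minimax regret is $(4/(3\sqrt3)+o(1))d$ when $n=o(d)$ and $d=o(\sqrt{mn})$.

**Keywords:** Online learning, immediate rewards, contextual bandits, minimax regret, lower bounds, adaptive adversaries.

## 1 Introduction

A program that selects advertisements, or phrases messages for a user, finds out how good a choice was only by making it. Abe, Biermann and Long [1] modeled such tasks by giving each alternative a feature vector and relating features to rewards through an unknown linear function. Their Algorithm CRW tries each alternative with probability roughly inversely proportional to its estimated shortfall from the best one. This rule, now called inverse-gap weighting, has become a basic tool for contextual bandits [7, 8].

We ask how close the rule is to optimal in the case for which CRW was designed, where rewards are exactly linear and observed without noise. With $m$ trials, $n$ alternatives and $d$ features, the upper bounds of [1] are $\sqrt{2mn}$ and $2d$. Their lower bound has the right order of growth, but with the best choice of $d$ it is about $0.08\sqrt{mn}$, some eighteen times smaller than the upper bound.

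The answer depends on whether the feature vectors can react to the learner. If they can, we show that a normalized form of CRW, whose regret is at most $\sqrt{m(n-1)}$, is asymptotically optimal for every $n$ as $m/n\to\infty$, given enough features.

If the feature vectors are fixed in advance, as in [1], that bound can be beaten. We obtain $\sqrt{mn/2}+\sqrt m/2$, whose leading term is exactly half the bound of [1]. We also prove a lower bound of $(1-o(1))\sqrt{mn/2}$ for every $n\ge2$, again as $m/n\to\infty$ with enough features. The two models therefore have different leading constants for every $n\ge6$, and their ratio tends to $\sqrt2$ as $n$ grows. For fixed $n\ge3$, our upper and lower constants for fixed feature vectors do not coincide. Finally, the constant $2$ in the bound $2d$ can be lowered to $4/(3\sqrt3)\approx0.77$, and no further, when $n=o(d)$ and $d=o(\sqrt{mn})$.

Our main algorithm measures its error in a random norm, described by a matrix. On each trial it subtracts from this matrix the rank-one correction of recursive least squares, and adds back the expectation of that correction. It then makes progress on an alternative both when it tries it and when it passes it over, which nearly doubles its expected progress. The matrix is a martingale, so against a fixed sequence the extra progress is free on average.

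The model comes from Long [13] and Abe and Long [2], and descends from apple tasting [9]. Auer improved the bounds for approximately linear rewards [3] and for random rewards [4]. Normalized inverse-gap weighting and its one-trial analysis are known [6, 8]. The resulting bound $\sqrt{m(n-1)}$ is the best earlier dimension-free bound that we know of for either model, and we do not claim it as new. For noisy rewards, Jin [11] recently separated fixed from adaptive feature vectors. His adversary correlates the features with the unknown coefficients, and his bounds are tight up to logarithmic factors. We know of no earlier determination of the leading constants in the noise-free problem.

Several ingredients are borrowed. Raising the chance of a direction each time it is passed over is suggested by determinantal sampling [10]. Averaging over the identity of the best alternative with the learner's own probabilities is the device of Russo and Van Roy [14]. The lower bounds hide good alternatives beside a safe one, as in [1, 9], and the random durations in Section 2.4 resemble the hard distributions for rent-or-buy problems [12].

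## 2 Feature vectors fixed in advance

### 2.1 Preliminaries

The learner knows $m$, $n\ge2$ and $d$. On trial $t$ it sees $x_{t,1},\dots,x_{t,n}\in\mathbf R^d$ and chooses $a_t\in\{1,\dots,n\}$, possibly at random. It then observes only $y_{t,a_t}$, where $y_{t,i}=v\cdot x_{t,i}$. A *run* consists of the coefficient vector $v$ and the whole sequence of feature vectors. It is *admissible* if all these vectors have length at most 1. The expected regret is

$$\mathbf E\sum_{t=1}^m\Big(\max_i y_{t,i}-y_{t,a_t}\Big).$$

Let $R(m,n,d)$ be the infimum over algorithms of the supremum of this quantity over admissible runs.

We use two known facts, on the Widrow-Hoff rule and on projected gradient ascent.

**Lemma 1 ([5])** *If $\|x\|\le1$ and $w'=w+(v\cdot x-w\cdot x)x$, then $\|v-w\|^2-\|v-w'\|^2\ge(v\cdot x-w\cdot x)^2$.*

**Lemma 2 ([15])** *Let $D$ be a closed convex set of probability vectors, let $p^1\in D$, and let $g^1,\dots,g^K$ have length at most $L$. Let $p^{k+1}$ be the point of $D$ nearest to $p^k+g^k/(L\sqrt K)$. Then for all $p\in D$,*

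$$\frac1K\sum_{k=1}^K(p-p^k)\cdot g^k\le\frac{2L}{\sqrt K}.$$

### 2.2 Algorithm CRM

Following the naming scheme of [1], we call our algorithm CRM, for *continuous* rewards, the *realizable* case, and a *martingale*. We may assume that no feature vector is zero, since the learner can replace a zero vector by a unit vector along an extra coordinate whose coefficient is 0. The parameters are

$$\kappa=\sqrt{mn/8},\qquad\theta=1/\sqrt{2n},\qquad\epsilon=1/(600\sqrt{mn}).$$

CRM keeps two hypotheses $w$ and $\bar w$, initially 0, and a positive definite matrix $W$, initially $I$. The second hypothesis is a safeguard for the few alternatives on which the first does not gain the full factor of two.

Consider one trial, and omit the subscript $t$. Factor $W=UU^\top$ with $U$ square, and put

$$\hat y_i=w\cdot x_i,\qquad\bar y_i=\bar w\cdot x_i,\qquad s_i=x_i^\top Wx_i,\qquad z_i=U^\top x_i/\sqrt{s_i}.$$

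The $z_i$ are unit vectors; let $S$ be their span. For a probability vector $p$ with positive entries, define

$$A=\sum_ip_iz_iz_i^\top,\qquad B=A(I+A)^{-1},\qquad B_a=B-\frac{Bz_az_a^\top B}{z_a^\top Bz_a},\qquad Q=A+\sum_ap_aB_a.$$

These symmetric matrices vanish on $S^\perp$. We write $A^{-1}$ and $Q^{-1}$ for inverses on $S$. Next define

$$\omega_i=p_i\,z_i^\top A^{-1}(2A-Q)A^{-1}z_i,\qquad\lambda_i=(1+\omega_i)^{-1/2},\qquad\tilde y_i=\lambda_i\hat y_i+(1-\lambda_i)\bar y_i.$$

Lemma 5 below shows that $Q^{-1}$ exists and that $0\le\omega_i\le1$. For each alternative $b$, let $c_{b,i}=\mathbf 1[i=b]-p_i$ and $h_b=\sum_ic_{b,i}\lambda_i\sqrt{s_i}\,z_i$, and set

$$G_b(p)=\sum_ic_{b,i}\tilde y_i+\frac1{4\kappa}\left(h_b^\top Q^{-1}h_b+\frac1\theta\sum_i\frac{c_{b,i}^2(1-\lambda_i)^2}{p_i}\right).$$

This will bound the part of the regret that is not paid for by progress when $b$ is the best alternative. Finally, let

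$$\Gamma=\frac1{8\kappa}\sum_is_i+\frac1{20\kappa\theta},\qquad C=2\max_i\max\{|\hat y_i|,|\bar y_i|\}.$$

On each trial, CRM

- computes $p^1,\dots,p^K$ as in Lemma 2, starting from the uniform distribution, with $D=\{p:p_i\ge\epsilon/n\text{ for all }i\}$, $g^k_b=G_b(p^k)+C$, $L=n(\Gamma+C)/\epsilon$ and $K=\lceil4n^2/\epsilon^4\rceil$,
- sets $p=p^k$ for a uniformly random $k\in\{1,\dots,K\}$,
- chooses $a$ according to $p$ and observes $y_a$, and
- moves to the state

$$w'=w+\frac{y_a-\hat y_a}{s_a}Wx_a,\qquad\bar w'=\bar w+(y_a-\bar y_a)x_a,$$

$$W'=W-\frac{Wx_ax_a^\top W}{s_a}+\sum_ip_i\frac{Wx_ix_i^\top W}{s_i}.\tag{1}$$

The number of arithmetic operations, comparisons and square roots is polynomial in $m$, $n$ and $d$. We have not tried to make it small.

### 2.3 Upper bound

**Theorem 3** *For all $m$, $d$ and $n\ge2$, the expected regret of CRM on any admissible run is at most $\sqrt{mn/2}+\sqrt m/2$.*

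We measure progress with

$$\Phi=(v-w)^\top W^{-1}(v-w),\qquad\Psi=\Phi+\theta\|v-\bar w\|^2.$$

The next three lemmas concern one trial and any fixed $p$ with positive entries. Primes denote values after the update, and $\mathbf E_a$ averages over $a$ drawn from $p$. Let $\xi=U^{-1}(v-w)$, so that $\Phi=\|\xi\|^2$ and $y_i-\hat y_i=\sqrt{s_i}\,\xi\cdot z_i$.

**Lemma 4** *For every $a$, the matrix $W'$ is positive definite and $\Phi'\le\Phi$. Moreover, $\mathbf E_a(\Phi-\Phi')=\xi^\top Q\xi$.*

**Proof:** Let $P=I-z_az_a^\top$. The updates say that $W'=U(P+A)U^\top$ and $U^{-1}(v-w')=P\xi$. Since $A\succeq p_az_az_a^\top$, the matrix $P+A$ is positive definite. Hence

$$\begin{aligned}
\Phi'=(P\xi)^\top(P+A)^{-1}P\xi
&=\max_\zeta\left(2\zeta\cdot P\xi-\|P\zeta\|^2-\zeta^\top A\zeta\right)\\
&=\|P\xi\|^2-\min_\zeta\left(\|P(\xi-\zeta)\|^2+\zeta^\top A\zeta\right)\\
&=\|P\xi\|^2-\min_{\alpha\in\mathbf R}\min_\zeta\left(\|\xi-\alpha z_a-\zeta\|^2+\zeta^\top A\zeta\right).
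\end{aligned}$$

The inner minimum is $(\xi-\alpha z_a)^\top B(\xi-\alpha z_a)$, and its minimum over $\alpha$ is $\xi^\top B_a\xi\ge0$. So $\Phi-\Phi'=(\xi\cdot z_a)^2+\xi^\top B_a\xi$. Averaging over $a$ gives the last claim. $\square$

Without the last term of (1), the expected progress would be $\xi^\top A\xi$. The next lemma says that $Q$ is as good as $2A$, apart from a total defect that does not grow with $n$.

**Lemma 5** *We have $A\preceq Q\preceq2A$ and $\sum_i\omega_i\le2$. For every $i$,*

$$0\le\omega_i\le1\qquad\text{and}\qquad p_i\,z_i^\top Q^{-1}z_i\le(1+\omega_i)/2.$$

**Proof:** We work on $S$. The first claim follows from $0\preceq B_a\preceq B\preceq A$. Therefore $F=A^{-1/2}(2A-Q)A^{-1/2}$ satisfies $0\preceq F\preceq I$. Using $A^{-1}(A-B)=B$ and $BA^{-1}B\preceq B$, we get

$$\operatorname{tr}F=\operatorname{tr}B+\sum_ap_a\frac{z_a^\top BA^{-1}Bz_a}{z_a^\top Bz_a}\le\operatorname{tr}A+1=2.$$

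Let $\phi_i=\sqrt{p_i}\,A^{-1/2}z_i$. Then $\sum_i\phi_i\phi_i^\top=I$, so $\|\phi_i\|\le1$. Since $\omega_i=\phi_i^\top F\phi_i$, each $\omega_i$ lies in $[0,1]$, and their sum is $\operatorname{tr}F$. Finally, $1/(2-f)\le(1+f)/2$ for $f\in[0,1]$, so

$$p_i\,z_i^\top Q^{-1}z_i=\phi_i^\top(2I-F)^{-1}\phi_i\le\tfrac12\phi_i^\top(I+F)\phi_i\le(1+\omega_i)/2.\qquad\square$$

**Lemma 6** *For every $b$, we have $G_b(p)\ge-C$ and*

$$y_b-\mathbf E_ay_a\le\kappa\,\mathbf E_a(\Psi-\Psi')+G_b(p).\tag{2}$$

*Moreover, $\sum_bp_bG_b(p)\le\Gamma$.*

**Proof:** The first claim holds because $|\tilde y_i|\le C/2$ for all $i$. For (2), write

$$y_b-\mathbf E_ay_a=\sum_ic_{b,i}y_i=\sum_ic_{b,i}\tilde y_i+\xi\cdot h_b+\sum_ic_{b,i}(1-\lambda_i)(y_i-\bar y_i).$$

Since $h_b\in S$, completing squares gives

$$\xi\cdot h_b\le\kappa\,\xi^\top Q\xi+\frac{h_b^\top Q^{-1}h_b}{4\kappa},$$

$$c_{b,i}(1-\lambda_i)(y_i-\bar y_i)\le\kappa\theta p_i(y_i-\bar y_i)^2+\frac{c_{b,i}^2(1-\lambda_i)^2}{4\kappa\theta p_i}.$$

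By Lemmas 1 and 4, $\xi^\top Q\xi+\theta\sum_ip_i(y_i-\bar y_i)^2\le\mathbf E_a(\Psi-\Psi')$. This proves (2).

Now average $G_b(p)$ with weights $p_b$. The first term vanishes, since $\sum_bp_bc_{b,i}=0$. The vectors $h_b$ are the vectors $\lambda_b\sqrt{s_b}\,z_b$ minus their mean, so Lemma 5 gives

$$\sum_bp_b\,h_b^\top Q^{-1}h_b\le\sum_b\lambda_b^2s_bp_b\,z_b^\top Q^{-1}z_b\le\frac12\sum_bs_b.$$

For the remaining term, $\sum_bp_bc_{b,i}^2/p_i=1-p_i\le1$. Also $\omega_i\lambda_i^2=1-\lambda_i^2$ and $1/2\le\lambda_i\le1$, so

$$(1-\lambda_i)^2=\omega_i\,\frac{\lambda_i^2(1-\lambda_i)}{1+\lambda_i}\le\omega_i\cdot\frac4{27}\cdot\frac23\le\frac{\omega_i}{10}.$$

Thus $\sum_i(1-\lambda_i)^2\le1/5$, and the average is at most $\Gamma$. $\square$

**Proof of Theorem 3:** Fix a trial and the history before it. By Lemma 6, each $g^k$ is nonnegative and $p^k\cdot g^k\le\Gamma+C$. The entries of $p^k$ are at least $\epsilon/n$, so $\|g^k\|\le L$. Our choice of $K$ gives $2L/\sqrt K\le\epsilon(\Gamma+C)$.

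Let $b$ be a best alternative. Apply Lemma 2 to the distribution that puts mass $1-\epsilon$ on $b$ and spreads mass $\epsilon$ uniformly over all alternatives. This gives

$$(1-\epsilon)\frac1K\sum_kg_b^k\le(1+\epsilon)(\Gamma+C),\qquad\text{so}\qquad\frac1K\sum_kG_b(p^k)\le\Gamma+4\epsilon(\Gamma+C).$$

Average (2) over $k$ and sum over the trials. Since $\Psi$ is nonnegative and initially at most $1+\theta$, the expected regret is at most

$$\kappa(1+\theta)+\mathbf E\sum_t\Gamma_t+4\epsilon\,\mathbf E\sum_t(\Gamma_t+C_t).\tag{3}$$

By (1), $\mathbf EW_t=I$ for all $t$. Because $x_{t,i}$ is fixed in advance,

$$\mathbf Es_{t,i}=\|x_{t,i}\|^2\le1.\tag{4}$$

We have $\kappa\theta=\sqrt m/4$. So the first term of (3) is $\sqrt{mn/8}+\sqrt m/4$, and the second is at most $\sqrt{mn/8}+\sqrt m/5$.

Neither $\Phi$ nor $\|v-\bar w\|$ ever exceeds 1. Therefore $|\hat y_{t,i}|\le1+\sqrt{s_{t,i}}$ and $|\bar y_{t,i}|\le2$, which gives $C_t\le4+2(\sum_is_{t,i})^{1/2}$. By (4), $\mathbf EC_t\le6\sqrt n$. The last term of (3) is thus at most $28\epsilon m\sqrt n\le\sqrt m/20$. Adding the three bounds proves the theorem. $\square$

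### 2.4 Lower bound

**Theorem 7** *For every $\varepsilon>0$ there is an $M$ such that, whenever $n\ge2$, $m\ge Mn$ and $d\ge mn$,*

$$R(m,n,d)\ge(1-\varepsilon)\sqrt{mn/2}.$$

We construct a random run. Fix $\delta\in(0,1/10)$. Here and in Section 3.2, $o(1)$ refers to $m/n\to\infty$ with $\delta$ fixed, uniformly in $n$, and we take $m/n$ to be large. Set

$$\ell=\lceil n/\delta\rceil,\qquad g=\frac{1-\delta}{\sqrt{2mn}},\qquad u=\frac{g\ell}2.$$

Then $u=o(1)$ and $\ell/m=o(1)$. Take orthonormal vectors $e_0$, $f_t$ and $e_{t,i}$, for $1\le t\le m$ and $3\le i\le n$. There are at most $mn$ of them.

The first two alternatives are nearly safe, but the learner must guess which is better. Let

$$x_{t,1}=\sqrt u\,e_0+\sqrt{1-u}\,f_t,\qquad x_{t,2}=\sqrt u\,e_0-\sqrt{1-u}\,f_t.$$

Set $v\cdot e_0=\sqrt u$ and $v\cdot f_t=\pm2g$, with independent uniform signs. The two rewards are $u\pm\sigma$, where $\sigma=2g\sqrt{1-u}\le u$.

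Each alternative $i\ge3$ passes through a sequence of *episodes*. Draw independent uniform variables $J_{t,i}\in\{1,\dots,\ell+1\}$. An episode of $i$ that starts on trial $t$ lasts $\min\{J_{t,i},\ell\}$ trials, and has feature vector $e_{t,i}$ throughout. If $J_{t,i}=\ell+1$, the episode is *good*, and we set $v\cdot e_{t,i}=2u$. All other coefficients are 0.

The first episode starts on trial 1, and each later one starts right after its predecessor. However, no episode starts after trial $m-\ell+1$, and any leftover trials use the zero vector.

An episode is good with probability $q=1/(\ell+1)$, and its mean length is

$$\mu=\frac{\ell(\ell+3)}{2(\ell+1)}\ge\frac\ell2.$$

Let $I_{t,i}$ indicate that an episode of $i$ starts on trial $t$. It is independent of $J_{t,i}$. So the expected total length of the episodes of $i$ that start in a given set of trials is $\mu$ times their expected number. In particular,

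$$\frac{m-\ell}\mu\le\mathbf E\sum_tI_{t,i}\le\frac m\mu.\tag{5}$$

The episodes of $i$ that start within $\ell$ consecutive trials have total length at most $2\ell$, so their expected number is at most 4. Hence, for every $t$,

$$\Pr(i\text{ is in a good episode on trial }t)\le4q\le4/\ell.\tag{6}$$

The run may fail to be admissible. We extend the learner arbitrarily to such runs.

**Lemma 8** *On this random run, every algorithm has expected regret at least $(1-10\delta-o(1))gmn$.*

**Proof:** Call a pair $(t,i)$ with $i\ge3$ a *mistake* if, on trial $t$, alternative $i$ is in a good episode and is not chosen, or is not in a good episode and is chosen.

We first count the mistakes in one episode. Condition on the learner's random bits and on every variable of the construction except $J=J_{t,i}$, and suppose that $I_{t,i}=1$. Consider the run with $J=\ell$. Let $j$ be the position within the episode at which the learner first chooses $i$, with $j=\ell+1$ if it never does.

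As long as the episode continues and has not been tried, the learner sees the same things for every value of $J$. So if $j\le J\le\ell$, it chooses $i$ at position $j$, which is a mistake. If $J=\ell+1$, it makes $j-1$ mistakes by waiting. The expected number of mistakes in the episode is therefore at least

$$\frac{(\ell-j+1)+(j-1)}{\ell+1}=\frac\ell{\ell+1}.$$

Let $M_t$ be the number of mistakes on trial $t$. By (5),

$$u\,\mathbf E\sum_tM_t\ge g(n-2)(m-\ell)\frac\ell{\ell+3}\ge(1-2\delta-o(1))\,gm(n-2).\tag{7}$$

Let $N_t$ be the number of alternatives in good episodes on trial $t$. The sign of $v\cdot f_t$ is independent of $a_t$, so a choice $a_t\le2$ has mean reward $u$, and then $M_t=N_t$. Choosing a good episode earns $2u$, with $M_t=N_t-1$. Any other choice earns 0, with $M_t=N_t+1$. Thus $\mathbf Ey_{t,a_t}=u\,\mathbf E(1+N_t-M_t)$. On the other hand,

$$\max_iy_{t,i}=u+\sigma+(u-\sigma)\mathbf 1[N_t\ge1]\ge u+\sigma+uN_t-u\binom{N_t}2-\sigma N_t.$$

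Different alternatives have independent episodes, so (6) gives

$$u\,\mathbf E\binom{N_t}2\le\frac{4gn^2}\ell\le4\delta gn,\qquad\sigma\,\mathbf EN_t\le\frac{8gn}\ell\le4\delta gn.$$

The expected regret on trial $t$ is therefore at least $\sigma+u\,\mathbf EM_t-8\delta gn$. Now sum over $t$, using (7) and $\sigma=(2-o(1))g$. $\square$

**Lemma 9** *If $u\le\delta/2$, then $\Pr(\|v\|>1)\le8u^2/\delta^2$.*

**Proof:** Let $Z$ be the number of good episodes, and let

$$X=\sum_{t,i}I_{t,i}\Big(\mathbf 1[J_{t,i}=\ell+1]-\frac q\mu\min\{J_{t,i},\ell\}\Big).$$

Since $q/\mu\le2/\ell^2$, we have $Z\le X+2m(n-2)/\ell^2$. Consequently

$$\|v\|^2=u+4g^2m+4u^2Z\le u+2g^2mn+4u^2X\le1-\delta+4u^2X.$$

The summands of $X$ have mean zero and are uncorrelated. Given $I_{t,i}=1$, each has second moment at most $q+(q\ell/\mu)^2\le2q$. By (5), $\mathbf EX^2\le2qmn/\mu\le4mn/\ell^2$. So $\mathbf E(4u^2X)^2\le16u^2g^2mn\le8u^2$, and Chebyshev's inequality gives the claim. $\square$

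**Proof of Theorem 7:** All rewards lie in $[0,2u]$, so the regret never exceeds $2um\le2gmn/\delta$. By Lemma 9, inadmissible runs contribute $o(gmn)$ to the expectation in Lemma 8. Some admissible run therefore has expected regret at least

$$(1-10\delta-o(1))(1-\delta)\sqrt{mn/2}.$$

Choose $\delta$ small, and then $m/n$ large. $\square$

## 3 Feature vectors chosen adaptively

Suppose now that $v$ is still fixed in advance, but the feature vectors of trial $t$ may depend on $a_1,\dots,a_{t-1}$. All lengths are still at most 1. Write $R^{\rm ad}(m,n,d)$ for the minimax regret in this model. Clearly $R\le R^{\rm ad}$. The analysis of CRM no longer applies, because (4) can fail.

### 3.1 Upper bound

Algorithm CRN is the *normalized* form of CRW. It sets $\kappa=\sqrt{m(n-1)}/2$, starts from $w=0$, and updates $w$ as in Lemma 1 using the chosen feature vector. With $\hat y_i=w\cdot x_i$, it chooses $i$ with probability

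$$p_i=\frac1{\nu-4\kappa\hat y_i},$$

where $\nu>4\kappa\max_i\hat y_i$ is the number that makes these sum to 1. We include the known analysis (see [6, 8]) for completeness.

**Theorem 10** *CRN has expected regret at most $\sqrt{m(n-1)}$, even when the feature vectors are chosen adaptively.*

**Proof:** On any trial and for any $b$, completing squares as in Lemma 6 gives

$$y_b-\sum_ip_iy_i-\kappa\sum_ip_i(y_i-\hat y_i)^2\le\hat y_b-\sum_ip_i\hat y_i+\frac{1/p_b-1}{4\kappa}.$$

The right side does not depend on $b$, so it equals its average under $p$, which is $(n-1)/(4\kappa)$. By Lemma 1, the expected regret is at most $\kappa+m(n-1)/(4\kappa)$. $\square$

This settles the case $n=2$, $d\ge m$ in both models. Present $f_t$ and $-f_t$ on trial $t$, with $v\cdot f_t=\pm1/\sqrt m$ at random. Every algorithm then has expected regret $\sqrt m$, so $R=R^{\rm ad}=\sqrt m$.

### 3.2 Lower bound

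**Theorem 11** *For every $\varepsilon>0$ there is an $M$ such that, whenever $n\ge2$, $m\ge Mn$ and $d\ge2mn$,*

$$R^{\rm ad}(m,n,d)\ge(1-\varepsilon)\sqrt{m(n-1)}.$$

Together with Theorem 3, this separates the two models for every $n\ge6$, since then $\sqrt{n-1}>\sqrt{n/2}+1/2$.

The adversary replaces each risky alternative as soon as it is tried. It also adjusts the frequency of good alternatives to the pace at which the learner explores. Fix $\delta\in(0,1/10)$, and set

$$N=n-1,\qquad k_0=\frac{\delta^3m}N,\qquad u=\frac{1-\delta}{2\sqrt{k_0}},\qquad H=mn+\lfloor(1+\delta)k_0\rfloor.$$

Then $k_0\to\infty$. Take orthonormal vectors $e_0,\dots,e_H$, which is possible since $H<2mn$.

We first describe an idealized adversary that ignores the bound on $\|v\|$. Alternative 1 has feature vector $e_0$ and reward $u$. A *draw at rate $q$* gives an alternative a uniformly random unused vector from $e_1,\dots,e_H$. Independently, that vector is made *good*, with reward $2u$, with probability $q$. Otherwise its reward is 0.

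The adversary keeps a budget $k$, initially $k_0$, and the number $T$ of trials left. Each draw at rate $q$ lowers $k$ by $q$, whatever its outcome. Play proceeds in phases, each as follows.

- If $k<\delta k_0$ or $T<\delta m$, the adversary stops, and presents only zero vectors from then on.
- Otherwise it fixes $q=\sqrt{k/(NT)}$ for this phase, and makes a draw for each of the alternatives $2,\dots,n$.
- After each trial with $a_t\ne1$, it makes a new draw for alternative $a_t$.
- The phase ends after the first trial, counting its draw, by which $k$ or $T$ has lost at least a $\delta$ fraction of its value at the start of the phase.

In every phase $Nq\le\delta$. So a phase lowers $k$ by at most $\delta k+2\delta$, and $T$ by at most $\delta T+1$. For large $m/n$, neither loses more than a $2\delta$ fraction. In particular both stay positive, and the adversary stops after at most $2+(2/\delta)\ln(1/\delta)$ phases.

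**Lemma 12** *Against the idealized adversary, every algorithm has expected regret at least*

$$\left((1-2\delta)(1-\delta)^2(1-\sqrt\delta)-o(1)\right)\sqrt{mN}.$$

**Proof:** The values of $k$, $T$ and $q$ are determined by the learner's past choices. On a trial within a phase, none of the $N$ current draws has been tried. Given everything the learner has seen, they are therefore independently good with probability $q$.

At least one is good with probability $\pi=1-(1-q)^N\ge(1-\delta)Nq$. The conditional expected regret is $u\pi$ if $a_t=1$, and $u+u\pi-2uq$ otherwise. So the total expected regret is at least $(1-2\delta)u\,\mathbf EY$, where

$$Y=\sum_t\big(\mathbf 1[a_t\ne1]+Nq_t\big).$$

Here the sum is over the trials within phases, and $q_t$ is the current rate.

We bound $Y$ on every sequence of choices. Let $V=2\sqrt{NkT}$, whose initial value is $V_0=2\delta^{3/2}m$. Suppose a phase starts with value $V$, and lowers $k$ and $T$ by fractions $\alpha,\beta\le2\delta$. Since $1-\sqrt{1-\alpha}\le\alpha/(2-\alpha)$, the value falls by

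$$V\left(1-\sqrt{(1-\alpha)(1-\beta)}\right)\le\frac{V\alpha/2+V\beta/2}{1-\delta}.$$

By the choice of $q$, the term $V\alpha/2=\alpha k/q$ is the number of draws in the phase. Likewise $V\beta/2=Nq\cdot\beta T$ is $Nq$ times its number of trials. Their sum is $N$ plus the contribution of the phase to $Y$.

When the adversary stops, $V\le\sqrt\delta\,V_0$. The number of phases is bounded, and $N=o(V_0)$. Therefore

$$Y\ge\left((1-\delta)(1-\sqrt\delta)-o(1)\right)V_0.$$

The lemma follows, since $uV_0=(1-\delta)\sqrt{mN}$. $\square$

**Proof of Theorem 11:** The real adversary sets $v\cdot e_0=u$. It gives coefficient $2u$ to a uniformly random set of $\lfloor(1+\delta)k_0\rfloor$ of the vectors $e_1,\dots,e_H$, and 0 to the other $mn$. For large $m/n$,

$$\|v\|^2\le u^2+(1-\delta)^2(1+\delta)\le1.$$

To make a draw, it first decides whether the draw is good, with probability $q$, and then picks a uniformly random unused vector of that kind. There are at most $mn$ draws, so it cannot run out of vectors with coefficient 0. If it needs a good vector and has none left, it presents zero vectors from then on.

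By symmetry, until that happens each new vector is uniform among the unused ones, independently of the kinds drawn. The two adversaries can thus be coupled to agree unless the number $Z$ of good draws of the idealized one exceeds $(1+\delta)k_0$.

The rates of all draws sum to at most $k_0$. The difference between $Z$ and this sum is a sum of martingale differences, with second moment at most $k_0$. Hence

$$\Pr(Z>(1+\delta)k_0)\le\frac1{\delta^2k_0}=o(1).$$

The regret always lies between 0 and $2um\le\delta^{-3/2}\sqrt{mN}$. So the bound of Lemma 12 also holds for the real adversary, and hence for some fixed outcome of its random choices, including $v$. Choose $\delta$ small, and then $m/n$ large. $\square$

## 4 Few features

We turn to the bound $2d$. Let $\gamma=4/(3\sqrt3)$.

Algorithm CRC explores only among *candidates* for the best alternative. Let $w$ be the projection of $v$ onto the span of the feature vectors chosen so far. The learner can compute $w$ from its rewards. Let $\rho_i$ be the distance from $x_i$ to that span, and put

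$$r=\sqrt{1-\|w\|^2},\qquad\hat y_i=w\cdot x_i,\qquad\hat y^*=\max_i\hat y_i.$$

Alternative $i$ is a candidate if $\hat y_i+r\rho_i>\hat y^*$. If there are candidates, CRC chooses one uniformly at random. Otherwise it chooses an $i$ with $\hat y_i=\hat y^*$.

**Theorem 13** *For all $m$, $n$ and $d$, CRC has expected regret at most $\gamma d+2\sqrt{nd}$, even when the feature vectors are chosen adaptively.*

**Proof:** We have $|y_i-\hat y_i|\le r\rho_i$, so an alternative that is not a candidate has reward at most $\hat y^*$. If there are no candidates, the chosen alternative has $r\rho_i=0$ and earns $\hat y^*$, so there is no regret.

A candidate has $\rho_i>0$, so choosing it enlarges the span. At most $d$ trials therefore have candidates. On such a trial the regret is at most

$$(\hat y^*-\hat y_a)+2\max_{\text{candidates }i}|y_i-\hat y_i|.\tag{8}$$

Put $\Delta=\hat y^*-\hat y_a$ and $c=\sqrt{1-\rho_a^2}$. Then $0\le\Delta\le r\rho_a$ and $\Delta\le\|w\|(1+c)$. Hence

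$$1=r^2+\|w\|^2\ge\Delta^2\left(\frac1{1-c^2}+\frac1{(1+c)^2}\right)=\frac{2\Delta^2}{(1-c)(1+c)^2}\ge\frac{27}{16}\Delta^2,$$

because the last denominator is largest at $c=1/3$. Thus $\Delta\le\gamma$.

The maximum in (8) is at most $(n\,\mathbf E_a(y_a-\hat y_a)^2)^{1/2}$. Each such trial increases $\|w\|^2$ by $(y_a-\hat y_a)^2/\rho_a^2$, so the observed squared errors sum to at most 1. By the Cauchy-Schwarz inequality, these maxima have expected sum at most $\sqrt{nd}$. $\square$

**Theorem 14** *For every $\varepsilon>0$ there is an $M$ such that, whenever $n\ge2$ and $Mn\le d\le\sqrt{mn}/M$,*

$$R(m,n,d)\ge(1-\varepsilon)\gamma d.$$

**Proof:** Fix $\delta\in(0,1)$ and an orthonormal basis $e_0,\dots,e_{d-1}$. We use $k=\lfloor(d-1)/(n-1)\rfloor$ stages of $\ell=\lfloor m/k\rfloor\ge M^2d/2-1$ trials each, and present zero vectors on any remaining trials.

Alternative 1 has feature vector $e_0$ in every stage. Throughout a stage, each other alternative has feature vector

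$$x^{(j)}=-\tfrac13e_0+\tfrac{\sqrt8}3e_j,$$

with a different $j\ge1$ for each stage and alternative. At least $d-n$ values of $j$ are used. Consider the coefficient vectors

$$v^{(0)}=\frac{1-\delta}{\sqrt3}\,e_0,\qquad v^{(j)}=v^{(0)}+\sqrt{2/3}\;e_j,$$

all of length at most 1. Under $v^{(0)}$, each $x^{(j)}$ earns $(1-\delta)\gamma$ less than alternative 1. Under $v^{(j)}$, the vector $x^{(j)}$ earns $\delta\gamma$ more than alternative 1, and all other rewards are unchanged.

**Case 1** (under $v^{(0)}$, some $x^{(j)}$ has probability at least $\delta$ of never being chosen). Until the learner chooses $x^{(j)}$, it cannot distinguish $v^{(j)}$ from $v^{(0)}$. Its expected regret under $v^{(j)}$ is therefore at least $\delta^2\gamma\ell$, which exceeds $\gamma d$ for large $M$.

**Case 2** (under $v^{(0)}$, every $x^{(j)}$ is chosen with probability more than $1-\delta$). The expected regret under $v^{(0)}$ is then at least $(1-\delta)^2\gamma(d-n)\ge(1-\delta)^2(1-1/M)\gamma d$.

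Choose $\delta$ small, and then $M$ large. $\square$

## 5 Conclusions and future work

For exactly linear rewards, the dimension-free bound of [1] can be halved asymptotically when $n$ and $m/n$ are large, and no more. Against adaptive feature vectors, with enough features and $m/n\to\infty$, normalizing the probabilities of CRW already gives the optimal constant.

For fixed $n\ge3$ and fixed feature vectors, we have only placed the coefficient of $\sqrt m$ between $\sqrt{n/2}$ and $\min\{\sqrt{n-1},\sqrt{n/2}+1/2\}$. We conjecture that the lower value is correct, as it is for $n=2$. Our results also leave open the constants for $d$ between the orders $\sqrt{mn}$ and $mn$.

We have not treated approximately linear or random binary rewards. It would be interesting to know whether an update like (1) lowers the cost of exploration in those cases too.
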